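# Worst-Case Asymptotic Convergence Rate of the EM Algorithm for Gaussian Mixtures with Markov Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Xu, and Jordan (2000) proved that the large sample local convergence rate of the expectation-maximization (EM) algorithm for a gaussian mixture is $o(e^{0.5-\varepsilon})$, where $e$ is the overlap of the components. They assumed independent samples and restricted the proportions, means, and covariances. We keep only their lower bound $\alpha$ on the proportions. The labels may follow any stationary, irreducible, aperiodic Markov chain on $K$ states, whose nonzero transition probabilities are estimated along with the means and covariances. We prove that the rate is at most $C(\kappa e/\sqrt{\log(2/e)})^{1/m}$. Here $\kappa$ bounds the factor by which a detour can be likelier than a direct transition, and $m\ge2$ bounds the lengths of the cycles that carry the stationary flow. The constant $C$ depends only on $K$ and $\alpha$, not on the dimension or the mixing time. For every fixed $\kappa\ge2$ and $2\le m\le K$, this order is attained as $e\to0$. The worst-case exponent is then exactly $1/2$ for reversible chains and exactly $1/K$ for general chains.

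## 1 Introduction

Near a fixed point, the EM algorithm converges linearly, at a rate equal to the largest fraction of missing information (Dempster, Laird, & Rubin, 1977). Xu and Jordan (1996) showed that it behaves like a superlinear method on well-separated gaussian mixtures. Ma, Xu, and Jordan (2000) made this quantitative by bounding the large sample rate by $o(e^{0.5-\varepsilon})$ as the overlap $e$ tends to zero. Their theorem needs independent samples, proportions bounded below, bounded and comparable covariance eigenvalues, and distances between means that are comparable and bounded below.

That analysis was later carried over to exponential families (Ma & Xu, 2005) and mixtures of experts (Yang & Ma, 2011). Naim and Gildea (2012) studied the slowdown caused by small proportions. Another line of work gives contraction regions and finite sample guarantees for separated mixtures with spherical or shared covariances (Balakrishnan, Wainwright, & Yu, 2017; Kwon & Caramanis, 2020; Segol & Nadler, 2021; Bing, Kong, & Li, 2025). All these results concern independent labels.

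Hidden Markov models were among the applications that motivated Ma et al. (2000), but less is known about them. The closest result we know is that of Yang, Balakrishnan, and Wainwright (2017). They analyze EM under a mixing condition and verify their assumptions for a symmetric two-state chain with spherical gaussian outputs. They obtain a basin of attraction and finite sample bounds, which we do not pursue, but their constants deteriorate when the chain mixes slowly.

In this article, we extend the theorem of Ma et al. to Markov labels with any number of states and arbitrary gaussian components. When the nonzero transition probabilities are bounded below, as they are for independent labels, the rate is $O(e\log^2(2/e))$. This is the easier case. Our main contribution concerns chains with arbitrarily rare transitions, for which we find the worst-case rate up to constant factors. Provided that no permitted transition is much rarer than a detour around it, the exponent of $e$ is set by the cycle structure of the chain. For reversible chains, the rate is then $o(e^{0.5})$, and the exponent cannot be raised. For general chains, the exponent falls to $1/K$.

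Section 2 describes the algorithm and its Jacobian. Section 3 states the main theorem and shows in what sense it is optimal. Section 4 collects the lemmas, and section 5 proves the theorems. We conclude in section 6.

## 2 The EM Algorithm and Its Jacobian Matrix

Let $Z_0,Z_1,\dots$ be a stationary, irreducible, aperiodic Markov chain on $\{1,\dots,K\}$, $K\ge2$, with transition matrix $A$ and stationary distribution $\pi$. Every chain in this article is of this kind. Given the labels, the observations $X_1,X_2,\dots\in\mathbb R^d$ are independent, and $X_t$ has density $\phi_{Z_t}$. Here $\phi_j$ is gaussian with mean $\mu_j$ and positive definite covariance $\Sigma_j$. Each observation thus has the mixture density

$$P(x)=\sum_{j=1}^K\pi_j\phi_j(x).\tag{2.1}$$

Independent sampling is the case $A_{ij}=\pi_j$.

The parameter $\Theta$ consists of the nonzero entries of $A$, the means, and the covariances. Any zero entries of $A$ are known and remain zero. The likelihood uses a fixed positive distribution for $Z_0$.

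Given $X=(X_1,\dots,X_N)$, the E-step computes $\gamma_j(t)=\Pr_\Theta(Z_t=j\mid X)$ and $\xi_{ij}(t)=\Pr_\Theta(Z_{t-1}=i,Z_t=j\mid X)$. With sums over $t=1,\dots,N$, the M-step is (Baum, Petrie, Soules, & Weiss, 1970)

$$A_{ij}^+=\frac{\sum_t\xi_{ij}(t)}{\sum_t\gamma_i(t-1)},\qquad
\mu_j^+=\frac{\sum_t\gamma_j(t)X_t}{\sum_t\gamma_j(t)},\qquad
\Sigma_j^+=\frac{\sum_t\gamma_j(t)(X_t-\mu_j^+)(X_t-\mu_j^+)^T}{\sum_t\gamma_j(t)}.\tag{2.2}$$

From now on, $A$, $\pi$, and $\phi_j$ belong to the true parameter $\Theta^*$. We describe a tangent direction at $\Theta^*$ by $v=(f,q)$, where $f_{ij}$ and $q_j(x)$ are the derivatives of $\log A_{ij}$ and $\log\phi_j(x)$ in that direction. Thus $\sum_jA_{ij}f_{ij}=0$, and $q_j$ is a polynomial of degree at most two with $\int q_j\phi_j=0$. The complete-data score is

$$S_N=\sum_{t=1}^N\big[f_{Z_{t-1}Z_t}+q_{Z_t}(X_t)\big].$$

Its terms are martingale differences. The complete information and the missing information per observation are the quadratic forms

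$$\mathcal I(v)=\frac{E S_N^2}{N}=\sum_{i,j}\pi_iA_{ij}f_{ij}^2+\sum_j\pi_j\int q_j^2\phi_j,\qquad
\mathcal M(v)=\lim_{N\to\infty}\frac{E\operatorname{Var}(S_N\mid X)}{N}.\tag{2.3}$$

As in Ma et al. (2000), we study fixed points that converge to $\Theta^*$ as $N\to\infty$. By lemma 1, the Jacobian of the EM map at such points converges to $J=\mathcal I^{-1}\mathcal M$. The asymptotic convergence rate is its spectral radius,

$$r=\max_{v\ne0}\frac{\mathcal M(v)}{\mathcal I(v)}\le1.\tag{2.4}$$

This is also the operator norm of $J$ in the metric $\mathcal I$.

For independent labels, the ordinary mixture EM algorithm ties the rows of $A$ together. Its rate is the maximum of the same quotient over the subspace $f_{ij}=f_j$. Every upper bound on $r$ therefore applies to it.

## 3 The Main Theorem

We use the overlap measure of Ma et al. (2000) for the mixture in equation 2.1. With $h_j=\pi_j\phi_j/P$, it is

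$$e=\max_{i,j}\int|(\delta_{ij}-h_i)h_j|\,P\,dx=\max_j\int h_j(1-h_j)P\,dx.\tag{3.1}$$

We also need the common area and the coefficient of Chernoff (1952):

$$\omega=\max_{i\ne j}\int\min(\phi_i,\phi_j),\qquad
b_m=\max_{i\ne j}\int\phi_i^{1-1/m}\phi_j^{1/m}\quad(m\ge2).\tag{3.2}$$

Three quantities describe the chain. The first is the bound on the proportions used by Ma et al.:

**Condition 1:** $\pi_j\ge\alpha>0$ for all $j$.

The weight $w(z)$ of a path $z$ is the product of its transition probabilities. Let $W_{ij}$ be the largest weight of a path from $i$ to $j$, with $W_{ii}=1$. The maximum is attained on a simple path, and $W_{ij}W_{jk}\le W_{ik}$. The second quantity compares each permitted transition with the best route between its end points:

**Condition 2:** $W_{ij}\le\kappa A_{ij}$ whenever $A_{ij}>0$.

Let $a$ be the smallest nonzero entry of $A$. Condition 2 always holds with $\kappa=1/a$, but $\kappa$ can stay bounded as $a\to0$. For instance, $\kappa=2$ suffices for any chain on a tree or a one-way cycle with all $A_{jj}\ge1/2$. Likewise, for a fixed stochastic matrix $B$, a single $\kappa$ serves all the chains $(1-\epsilon)I+\epsilon B$ with $0<\epsilon\le1/2$. Condition 2 therefore places no bound on the mixing time.

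The stationary flow $(\pi_iA_{ij})$ has equal row and column sums at each state. Hence it is a nonnegative combination of indicator matrices of simple directed cycles, where a loop counts as a cycle of length one (see Kalpazidou, 2006). The third quantity is the cycle length needed:

**Condition 3:** The flow has such a decomposition into cycles of length at most $m$, where $2\le m\le K$.

Every chain satisfies condition 3 with $m=K$. It holds with $m=2$ exactly when the chain is reversible.

**Theorem 1.** *Under conditions 1–3, for any dimension and any gaussian components,*

$$r\le C\Big[e\log^2\frac2e+\min\Big\{\kappa^{1/m}b_m,\ \frac ea\Big\}\Big].\tag{3.3}$$

*In particular,*

$$r\le C\left(\frac{\kappa e}{\sqrt{\log(2/e)}}\right)^{1/m}.\tag{3.4}$$

*The constant $C$ depends only on $K$ and $\alpha$.*

For independent labels, $a\ge\alpha$, so equation 3.3 gives $r=O(e\log^2(2/e))$ under condition 1 alone. Ma et al. bound $J$ in the Euclidean norm, and that form of their result also follows. In their setting, all covariance eigenvalues are comparable to a bounded number $\lambda$, and the means stay a fixed distance apart. Then $\omega\le b_2\le\exp(-c/\lambda)$ for some $c>0$, and $\mathcal I$ has condition number $O(\lambda^{-2})=O(\log^2(2/e))$. The Euclidean norm of $J$ is thus $O(e\log^3(2/e))$.

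The next theorem shows that the weaker power in equation 3.4 is unavoidable when transitions are rare. Let $\mathcal A(\kappa,m)$ be the set of chains with uniform $\pi$ that satisfy conditions 2 and 3.

**Theorem 2.** *Let $2\le m\le K$ and $d\ge1$. There are positive constants $c$, $C$, and $e_0$, depending only on $K$, for which the following hold.*

*(i) Let $\kappa\ge2$, with $\kappa=2$ if $K=2$. For each $e\in(0,e_0]$, there are a chain in $\mathcal A(\kappa,m)$ and gaussian components with overlap $e$ such that*

$$r\ge c\min\left\{1,\left(\frac{\kappa e}{\sqrt{\log(2/e)}}\right)^{1/m}\right\}.$$

*(ii) For any $K$ gaussian components, the supremum $R$ of $r$ over $\mathcal A(2,m)$ satisfies*

$$\frac{c\,b_m}{\log(2/b_m)}\le R\le C\,b_m\log^2(2/b_m).$$

*(iii) Fix any gaussian components and any $\alpha>0$. Consider a sequence of chains with all $A_{jj}\ge\alpha$, along which the least $\kappa$ in condition 2 tends to infinity. Then $\liminf r\ge\alpha^K/(2K)$.*

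Part i shows that equation 3.4 has the right order, including its logarithm. By part iii and theorem 1, on a family of chains with all $\pi_j,A_{jj}\ge\alpha$, the rate tends to zero uniformly with the overlap if and only if $\kappa$ is bounded on the family.

Part ii applies to each configuration of gaussians separately. Suppose, for example, that the true covariances are equal and that $D$ is the least Mahalanobis distance between two means. Then $b_m=\exp(-(m-1)D^2/(2m^2))$, while $\log(1/e)\sim D^2/8$ as $D\to\infty$. Therefore

$$R=e^{\,4(m-1)/m^2+o(1)}\qquad\text{as }e\to0.\tag{3.5}$$

This exponent is below $1/2$ when $m\ge7$. So the bound $o(e^{0.5-\varepsilon})$ fails for general Markov labels even with identity covariances and comparable distances between means.

The source of the exponent $1/m$ is easy to describe. Let a chain move forward around an $m$-cycle with probability $\epsilon$ and backward with probability $\epsilon^{m-1}$. A fraction $\epsilon$ of the backward steps are undone at once and leave only one unusual observation. Such events have frequency of order $\epsilon^m$, so an overlap of about that size can hide them. A fraction of order $\epsilon$ of the information on the backward probability is then missing.

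## 4 Lemmas

Below, $c$ and $C$ are positive constants that depend at most on $K$ and $\alpha$ and may change from line to line.

**Lemma 1.** *The limit in equation 2.3 exists, and it is unchanged if we also condition on $Z_0$ and $Z_N$. If $\hat\Theta_N$ are fixed points of equation 2.2 that converge to $\Theta^*$ in probability, then the Jacobian at $\hat\Theta_N$ converges to $\mathcal I^{-1}\mathcal M$ in probability.*

The proof is given in the appendix.

**Lemma 2.** *The overlap measures satisfy:*

*(i) $\alpha\omega/2\le e\le K\omega$.*

*(ii) $\omega\le b_m\le b_2^{2/m}\le(2\omega)^{1/m}$.*

*(iii) $b_2^2\le C\omega/\sqrt{\log(2/\omega)}$, with an absolute constant $C$.*

The proof is given in the appendix. Part iii sharpens Le Cam's classical inequality $b_2^2\le2\omega$ for gaussian densities.

**Lemma 3.** *Let $\phi$ be a gaussian density in any dimension, let $0\le\psi\le\phi$, and suppose that $\int\psi\le\eta$, where $0<\eta\le1$. For every polynomial $G$ of degree at most two,*

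$$\int G^2\psi\le C\eta\log^2(2/\eta)\int G^2\phi.$$

**Proof.** Gaussian hypercontractivity gives $\|G\|_p\le(p-1)\|G\|_2$ in $L^p(\phi)$ for $p\ge2$ (Janson, 1997, theorem 5.10). Put $s=1+\log(2/\eta)$. By Hölder's inequality,

$$\int G^2\psi\le\|G\|_{2s}^2\,\eta^{1-1/s}\le12s^2\eta\,\|G\|_2^2,$$

since $\eta^{-1/s}\le3$. ∎

We next express the missing information through local disagreements between label sequences. The idea comes from the error events of sequence decoding (Forney, 1972). The exchange of two configurations on a component of their disagreement set is taken from van den Berg (1993).

**Definition 1.** *An excursion of length $\ell\ge1$ is an ordered pair of paths $z=(z_0,\dots,z_{\ell+1})$ and $z'=(z'_0,\dots,z'_{\ell+1})$ of positive weight that have the same end points and satisfy $z_t\ne z'_t$ for $1\le t\le\ell$.*

For $x=(x_1,\dots,x_\ell)$, write

$$\phi_z(x)=\prod_{t=1}^\ell\phi_{z_t}(x_t),\qquad p_z(x)=\pi_{z_0}w(z)\phi_z(x),$$

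$$F_z=\sum_{t=1}^{\ell+1}f_{z_{t-1}z_t},\qquad G_z(x)=\sum_{t=1}^\ell q_{z_t}(x_t),$$

$$\Gamma(z,z')=\frac12\int\min(p_z,p_{z'})\,(F_z+G_z-F_{z'}-G_{z'})^2\,dx.$$

**Lemma 4.** *For every direction $v$, we have $\mathcal M(v)\le\sum\Gamma(z,z')$, where the sum is over all excursions. Moreover, $\mathcal M(v)\ge\Gamma(z,z')/(\ell+1)$ for each excursion of length $\ell$.*

**Proof.** Given $(X,Z_0,Z_N)$, draw a second label sequence $Z'$ independently from the conditional law of $Z$. Let $S_N'$ be its score. Then $(Z',X)$ has the same law as $(Z,X)$, and

$$E\operatorname{Var}(S_N\mid X,Z_0,Z_N)=\tfrac12E(S_N-S_N')^2.$$

Split the set $\{t:Z_t\ne Z'_t\}$ into maximal intervals $I$. On each $I$, together with its two neighboring times, the sequences form an excursion $(z,z')$. We have $S_N-S_N'=\sum_I\Delta_I$, where $\Delta_I=F_z+G_z-F_{z'}-G_{z'}$.

Exchange $Z$ and $Z'$ on one interval $I$. Because they agree at the neighboring times, this preserves the product of their posterior probabilities. It also preserves the disagreement set, changes the sign of $\Delta_I$, and leaves every other $\Delta_{I'}$ unchanged. The cross terms therefore vanish:

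$$E(S_N-S_N')^2=E\sum_I\Delta_I^2.$$

Consider the event that a given excursion $(z,z')$ occurs at a given position. On this event, the interior observations have a subprobability density that is at most $p_z$, by the law of $(Z,X)$. It is also at most $p_{z'}$, by the law of $(Z',X)$. There are at most $N$ positions, so lemma 1 gives the upper bound.

For the lower bound, take $N$ divisible by $\ell+1$ and reveal the labels at all multiples of $\ell+1$. This can only decrease the expected conditional variance. It also makes the $N/(\ell+1)$ blocks conditionally independent. Within a block, the paths with the revealed end points have probabilities proportional to $p_z(x)$.

If two outcomes have probabilities $u$ and $u'$, and a random variable differs on them by $\Delta$, then its variance is at least

$$\frac{uu'}{u+u'}\Delta^2\ge\frac12\min(u,u')\Delta^2.$$

Apply this to $z$ and $z'$, and integrate over the observations and end points. Each block contributes at least $\Gamma(z,z')$. ∎

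The next lemma controls an excursion by any one transition on it, however rare.

**Lemma 5.** *Assume conditions 1–3. If $(z,z')$ is an excursion and $z$ uses the transition $i\to k$, then*

$$w(z)^{m-1}w(z')\le C\kappa A_{ik}^m.$$

**Proof.** We first show that for all states $j$ and $l$,

$$W_{lj}\ge c\,W_{jl}^{m-1}.\tag{4.1}$$

Let $j\ne l$ and $A_{jl}>0$. At most $K!$ simple cycles contain the edge $j\to l$. In the decomposition of condition 3, one of them therefore has coefficient at least $\alpha A_{jl}/K!$. Every edge of that cycle has flow, and hence transition probability, at least this large. Following the rest of the cycle gives

$$W_{lj}\ge(\alpha A_{jl}/K!)^{m-1}.$$

For general $j$ and $l$, multiply these bounds over the at most $K-1$ edges of an optimal path from $j$ to $l$. This proves equation 4.1.

Now let the excursion run from $j$ to $l$. Then $w(z)\le W_{ji}A_{ik}W_{kl}$ and $w(z')\le W_{jl}$. By equation 4.1 and condition 2,

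$$w(z)^{m-1}w(z')\le CA_{ik}^{m-1}\,W_{ij}W_{jl}W_{lk}\le CA_{ik}^{m-1}W_{ik}\le C\kappa A_{ik}^m.\qquad∎$$

## 5 Proofs of the Theorems

**Proof of Theorem 1.** We may assume that

$$K^2(2\omega)^{1/K}\le\tfrac12.\tag{5.1}$$

Otherwise $e\ge c$ by lemma 2, and equation 3.3 follows from $r\le1$. Under equation 5.1, both $K^2\sqrt{2\omega}$ and $K^2b_m$ are at most $1/2$.

Take a direction with $\mathcal I(v)=1$. By condition 1,

$$\int q_j^2\phi_j\le\frac1\alpha,\qquad A_{ik}f_{ik}^2\le\frac1\alpha.\tag{5.2}$$

The set of excursions is symmetric under exchange of $z$ and $z'$, so lemma 4 gives

$$\mathcal M(v)\le4\sum_{(z,z')}\int\min(p_z,p_{z'})\,(G_z^2+F_z^2)\,dx.\tag{5.3}$$

There are at most $K^{2\ell+2}$ excursions of length $\ell$. For each of them, $\min(p_z,p_{z'})\le\min(\phi_z,\phi_{z'})$ and

$$\int\min(\phi_z,\phi_{z'})\le\omega_\ell:=(2\omega)^{\max(1,\ell/2)}.\tag{5.4}$$

For $\ell=1$, this follows from the definition of $\omega$. For $\ell\ge2$, it follows from $\int\sqrt{\phi_z\phi_{z'}}\le b_2^\ell$ and lemma 2.

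We first treat the means and covariances. Under $\phi_z$, the polynomial $G_z$ is a sum of independent centered terms, so $\int G_z^2\phi_z\le\ell/\alpha$. Also, $\log(2/\omega_\ell)\le\ell\log(2/\omega)$. By lemma 3, the terms $G_z^2$ in equation 5.3 contribute at most

$$C\log^2(2/\omega)\sum_{\ell\ge1}K^{2\ell}\ell^3\omega_\ell\le C\omega\log^2(2/\omega).\tag{5.5}$$

We next treat the transition probabilities. Let $i\to k$ be the least probable transition used by $z$. By equation 5.2,

$$F_z^2\le\frac{(\ell+1)^2}{\alpha A_{ik}}.$$

Since $A_{ik}\ge a$, equation 5.4 bounds the total contribution of the terms $F_z^2$ by

$$\frac Ca\sum_{\ell\ge1}K^{2\ell}(\ell+1)^2\omega_\ell\le\frac{C\omega}{a}.\tag{5.6}$$

For a second bound, we replace the minimum by a weighted geometric mean and apply lemma 5:

$$\int\min(p_z,p_{z'})\le w(z)^{1-1/m}w(z')^{1/m}\,b_m^\ell\le C\kappa^{1/m}A_{ik}\,b_m^\ell.$$

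The factor $A_{ik}$ cancels the denominator in the bound on $F_z^2$. The same terms thus contribute at most

$$C\kappa^{1/m}\sum_{\ell\ge1}K^{2\ell}(\ell+1)^2b_m^\ell\le C\kappa^{1/m}b_m.\tag{5.7}$$

Equations 5.5 through 5.7 and lemma 2(i) prove equation 3.3.

Finally, lemma 2 gives $b_m\le C(e/\sqrt{\log(2/e)})^{1/m}$. Because $m\ge2$, the term $e\log^2(2/e)$ obeys the same bound. Since $\kappa\ge1$, equation 3.4 follows. ∎

**Proof of Theorem 2.** For parts i and ii, let $0<\epsilon\le1/8$ and $\theta=2/\kappa\le1$. We define the off-diagonal entries of a chain on its first few states as follows.

- If $m\ge3$, give each edge of the cycle $1\to2\to\dots\to m\to1$ probability $\epsilon$, and each reversed edge probability $\theta\epsilon^{m-1}$.
- If $m=2$ and $K\ge3$, put $A_{12}=A_{21}=\theta\epsilon$, $A_{13}=A_{31}=\epsilon$, and $A_{23}=A_{32}=1/8$.
- If $K=2$, put $A_{12}=A_{21}=\epsilon$. Here $\theta=1$.

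Attach any remaining states in a line to the last state used, with probability $1/4$ in each direction along each edge. Put the remaining mass on the diagonal.

The resulting matrix is irreducible and doubly stochastic, its diagonal entries are at least $1/2$, and it satisfies condition 3. Each off-diagonal edge has at most one simple detour, whose weight is at most $1/\theta$ times its own. The chain therefore belongs to $\mathcal A(\kappa,m)$.

In every case, $A_{21}=\theta\epsilon^{m-1}$, and there is a state $j\in\{2,3\}$ with $A_{1j}=\epsilon$ and $A_{22}A_{2j}\ge1/16$. Choose the direction

$$f_{21}=1,\qquad f_{22}=-A_{21}/A_{22},$$

with all other coordinates zero. Then $\mathcal I(v)\le2\pi_2\theta\epsilon^{m-1}$. The excursion $z=(2,1,j)$, $z'=(2,2,j)$ has $F_z-F_{z'}\ge1$, so lemma 4 gives

$$\mathcal M(v)\ge\frac{\pi_2}4\int\min\Big(\theta\epsilon^m\phi_1,\frac{\phi_2}{16}\Big).$$

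Writing $\Pr_1$ for probability under $\phi_1$, we obtain, for any components,

$$r\ge\frac\epsilon8\,{\Pr}_1\big(\phi_2\ge16\theta\epsilon^m\phi_1\big).\tag{5.8}$$

(i) Let $0<\tau\le1/2$. Let $\phi_j$ be centered with independent coordinates, the first having standard deviation $\tau^{1-j}$ and the others standard deviation one. Then $\phi_2\ge\tau\phi_1$ everywhere. Taking $\epsilon=\min\{1/8,(\tau/(16\theta))^{1/m}\}$ in equation 5.8 gives

$$r\ge c\min\{1,(\kappa\tau)^{1/m}\}.$$

To bound the common area of two components, cut the first coordinate at $T=\sqrt{2\log(1/\tau)}$ standard deviations of the narrower one. The narrower component has mass at most $\tau$ outside this interval, and the wider one has mass at most $\tau T$ inside it. Hence $e\le K\tau(1+T)$.

The function $y/\sqrt{\log(2/y)}$ is increasing on $(0,1]$, so $e/\sqrt{\log(2/e)}\le C\tau$ for small $\tau$. The overlap is positive, is continuous in $\tau$, tends to zero with $\tau$, and does not depend on $d$ or $\epsilon$. It therefore takes every sufficiently small value. This proves part i.

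(ii) The upper bound follows from equation 3.3 and $e\le Kb_m$, since $y\log^2(2/y)$ is comparable on $(0,1]$ to the increasing function $y\log^2(8/y)$.

For the lower bound, put $Y=(\phi_2/\phi_1)^{1/m}$. Equation 5.8, with $\theta=1$ and $\epsilon=y/8$, gives $\Pr_1(Y\ge y)\le64R/y$ for $0<y\le1$. Therefore

$$\int_{\phi_2\le\phi_1}\phi_1^{1-1/m}\phi_2^{1/m}\le\int_0^1{\Pr}_1(Y\ge y)\,dy\le R+64R\log(1/R).$$

The set $\mathcal A(2,m)$ is invariant under relabeling, so this holds for every ordered pair of components. On the set $\phi_2>\phi_1$, we have $\phi_1^{1-1/m}\phi_2^{1/m}\le\phi_2^{1-1/m}\phi_1^{1/m}$. Adding the two regions gives

$$b_m\le CR\log(2/R).$$

In particular, $b_m\le C\sqrt R$, so $\log(2/R)\le C\log(2/b_m)$. The lower bound follows.

(iii) Let $i\to k$ attain the least constant $\kappa$ in condition 2. Once $\kappa>1/\alpha$, we have $i\ne k$. There is then a simple path $z'$ from $i$ to $k$, with at least two edges, whose weight is $\kappa A_{ik}$. Let $z=(i,k,\dots,k)$ have the same length. Then $(z,z')$ is an excursion, and $w(z)\ge\alpha^KA_{ik}$.

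Take $f_{ik}=1$ and $f_{ii}=-A_{ik}/A_{ii}$, with all other coordinates zero. Then $F_z-F_{z'}=1$. Since $A_{ik}\le1/\kappa\to0$, we have $\mathcal I(v)=\pi_iA_{ik}(1+o(1))$. By lemma 4,

$$r\ge\frac{1-o(1)}{2K}\int\min(\alpha^K\phi_z,\kappa\phi_{z'}).$$

For each of the finitely many possible pairs $(z,z')$, the integral tends to $\alpha^K$ by monotone convergence. ∎

## 6 Conclusions

Small overlap makes EM fast under much weaker assumptions than independent sampling. With the number of states fixed, the proportions bounded below, and the detour factor $\kappa$ bounded, the large sample local rate tends to zero with the overlap. It does so uniformly in the dimension, the shapes of the components, and the mixing time. Its worst-case order is $(e/\sqrt{\log(2/e)})^{1/m}$, with $m=2$ for reversible chains and $m=K$ in general.

These results take $N\to\infty$ for each fixed model and concern a consistent fixed point. They do not bound the basin of attraction or the sample size at which the limiting rate is approached.

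## Appendix

**Proof of Lemma 1.** We use a standard forgetting argument (compare Bickel, Ritov, & Rydén, 1998). The constants in this proof may depend on the model.

Let $U$ be a compact neighborhood of $\Theta^*$ in the parameter set. Choose $n$ such that all entries of $A^n$ are positive. For parameter values in $U$, consider label distributions on a time interval $[t_0,t_1]$ that are proportional to

$$y(z_{t_0})\,y'(z_{t_1})\prod_{t=t_0+1}^{t_1}A_{z_{t-1}z_t}\phi_{z_t}(X_t),$$

with nonnegative boundary weights $y$ and $y'$. Every posterior in the lemma has this form, and so does its restriction to a subinterval.

Such a distribution is Markov. Put $D_t=\operatorname{diag}(\phi_j(X_t))$ and $B=AD_{t+1}\cdots AD_{t+n}$. The forward kernel from time $t$ to time $t+n$ has the form $B_{ij}u_j/\sum_lB_{il}u_l$, where $u\ge0$ does not depend on $y$. It is at least $\eta_tu_j/\sum_lu_l$, where

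$$\eta_t=\min_{\Theta\in U}\frac{\min_{i,j}B_{ij}}{\max_{i,j}B_{ij}}>0.$$

This kernel therefore contracts total variation by the factor $1-\eta_t$. The same holds for the backward kernel, which does not depend on $y'$.

Given the true labels, the variables $\eta_t$ of disjoint blocks are independent. Their conditional means are bounded below, because a block has only finitely many label patterns. Hence the product of the factors $1-\eta_t$ over disjoint blocks decays geometrically in $L^2$.

Let $s_t$ and $s_t'$ be first or second parameter derivatives of $\log[A_{z_{t-1}z_t}\phi_{z_t}(X_t)]$. On $U$, they are bounded by a constant times $1+\|X_t\|^2$. By the Cauchy–Schwarz inequality, there is $\rho<1$ for which the following bounds hold in expectation, after taking the supremum over $U$ and the boundary weights.

- The posterior covariance of $s_t$ and $s_u'$ has absolute value $O(\rho^{|t-u|})$.
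- For $|t-u|\le h$, this covariance and the posterior mean of $s_t$ change by $O(\rho^h)$ if we use the distribution on $[t-2h,t+2h]$ with unit boundary weights.

For the second bound, change the left weight using the forward kernels, and then change the right weight using the backward kernels.

Let $\mathcal M_N(\Theta)$ be the posterior covariance of the complete-data score, divided by $N$. Let $\mathcal I_N(\Theta)$ be the posterior mean of the negative complete-data Hessian, divided by $N$. By the two bounds, each differs from a time average of a function of $\Theta$ and $4h$ consecutive observations by $O(h\rho^h+h/N)$, in the same sense.

These functions are continuous in $\Theta$ and have integrable envelopes, so the ergodic theorem applies uniformly on $U$. Let $N\to\infty$ and then $h\to\infty$. Both matrices converge in mean, uniformly on $U$, to continuous deterministic limits that do not depend on the boundary weights. Taking expectations at $\Theta^*$, with initial distribution $\pi$, identifies the limits there as $\mathcal M$ and $\mathcal I$. Conditioning on $Z_0$ and $Z_N$ only changes the boundary weights.

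Finally, differentiating the first-order condition of the M-step shows that the Jacobian at a fixed point is $\mathcal I_N(\hat\Theta_N)^{-1}\mathcal M_N(\hat\Theta_N)$ (Dempster et al., 1977). Since $\mathcal I$ is positive definite, the lemma follows. ∎

**Proof of Lemma 2.** (i) Put $u=\pi_j\phi_j$ and $u'=P-u$. Then $h_j(1-h_j)P=uu'/(u+u')$, which lies between $\frac12\min(u,u')$ and $\min(u,u')$. For each $i\ne j$,

$$\alpha\min(\phi_i,\phi_j)\le\min(u,u')\le\sum_{l\ne j}\min(\phi_l,\phi_j).$$

Integration proves the claim.

(ii) A minimum is at most a weighted geometric mean, so $\omega\le b_m$. Jensen's inequality under $\phi_i$ gives $b_m\le b_2^{2/m}$. The Cauchy–Schwarz inequality gives

$$\Big(\int\sqrt{\phi_i\phi_j}\Big)^2\le\int\min(\phi_i,\phi_j)\int\max(\phi_i,\phi_j)\le2\int\min(\phi_i,\phi_j).$$

(iii) Since $y/\sqrt{\log(2/y)}$ is increasing, it suffices to treat one pair of gaussians $\phi$ and $\psi$. Let $\omega$ be their common area, and put

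$$b=\int\sqrt{\phi\psi}=\exp(-L),\qquad Q=\tfrac12\log(\phi/\psi).$$

Let $E$ denote expectation under the gaussian density $\sqrt{\phi\psi}/b$. Then $\omega=bE\exp(-|Q|)$ and $E\exp(\pm Q)=\exp(L)$. Part ii gives $\log(2/\omega)\le2(1+L)$, so it is enough to prove that

$$E\exp(-|Q|)\ge c\sqrt{1+L}\,\exp(-L).\tag{A.1}$$

After an affine change of variables,

$$Q=\nu+\sum_k\Big[\frac{\lambda_k}2(y_k^2-1)+\beta_ky_k\Big],$$

where the $y_k$ are independent standard normal variables. Integrability of $\exp(\pm Q)$ forces $|\lambda_k|<1$. Exchanging $\phi$ and $\psi$ if necessary, we assume that $\nu\le0$. Put

$$\sigma^2=\operatorname{Var}Q=\sum_k(\lambda_k^2/2+\beta_k^2),\qquad\lambda=\max(0,\max_k\lambda_k).$$

For $t=\pm1$, gaussian integration gives

$$L=t\nu+\frac12\sum_k\Big[-\log(1-t\lambda_k)-t\lambda_k+\frac{\beta_k^2}{1-t\lambda_k}\Big].$$

For $|u|<1$, the quantity $-\log(1-u)-u$ lies between $u^2/4$ and $u^2/(2(1-\max(u,0)))$. Using the lower bound with $t=-1$ and the upper bound with $t=1$, we obtain

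$$\nu\ge-L+\sigma^2/4,\qquad(1-\lambda)L\le\sigma^2/2.\tag{A.2}$$

By Jensen's inequality,

$$E\exp(-|Q|)\ge\exp(\nu-\sigma)\ge\exp(-L+\sigma^2/8-2).$$

The last expression proves equation A.1 if $L\le4$ or $\sigma^2\ge L/100$. If neither holds and $\nu\ge-L/2$, the middle expression proves it.

It remains to treat $L>4$, $\sigma^2<L/100$, and $\nu<-L/2$. Equation A.2 then forces $\lambda>0$. We may assume that $\lambda=\lambda_1$ and $\beta_1\ge0$. Let $Q'$ be the sum of the terms with $k\ge2$, and put $T=\sqrt L/(2(1+\sigma))$. On the event $\{0\le y_1\le T,\ |Q'|\le2\sigma\}$, we have

$$Q\le-\frac L2+\frac L8+\frac{\sqrt L}2+\frac{\sqrt L}5\le0.$$

On the same event, equation A.2 gives

$$Q-\frac{y_1^2}2\ge\nu-\frac12-\frac{(1-\lambda)T^2}2-2\sigma\ge\nu-2\sigma-1.$$

The variable $Q'$ is independent of $y_1$, and $\Pr(|Q'|\le2\sigma)\ge3/4$ by Chebyshev's inequality. Integrating over the event yields

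$$E\exp(-|Q|)\ge\frac{3T}{4\sqrt{2\pi}}\exp\Big(-L+\frac{\sigma^2}4-2\sigma-1\Big).$$

Since $\exp(\sigma^2/4-2\sigma)/(1+\sigma)$ is bounded below by a positive constant, equation A.1 follows. ∎
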